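\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1.}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title[Constrained minimization at the price of one evaluation]{When Constrained Minimization with Inexact Evaluations Has the Price of One Accurate Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider smooth nonconvex constrained minimization in which the objective function and the constraints can only be evaluated approximately, and an evaluation with error $\delta$ costs $\delta^{-p}$. In the worst case, finding an $\eps$-KKT point requires one evaluation with error of order $\eps^2$. We prove that the whole optimization can be done for a bounded multiple of the price of that single evaluation if and only if $p>(d-1)/2$, where $d$ is the dimension of the feasible set. No convexity or second-order condition is assumed. For $d/4<p\le (d-1)/2$ the optimal multiple has exact order $\log\log(1/\eps)$. It is attained by a randomized method, whereas deterministic methods lose a power of $1/\eps$ as soon as $p<(d-1)/2$. For $p<d/4$ and $d\ge4$, every method loses a power of $1/\eps$.
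\end{abstract}

\maketitle

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\mbox{Minimize } F(x)\quad\mbox{subject to}\quad H(x)=0,\quad x\in\Omega,
\end{equation}
where $F:\Omega\to\R$, $H:\Omega\to\R^m$, and $\Omega\subset[0,1]^n$ is a convex polytope with nonempty interior. The functions $F$ and $H$ are not available. An \emph{evaluation} at $(x,\delta)\in\Omega\times(0,1]$ returns the values and the $x$-derivatives of smooth approximations $f(x,\delta)$ and $h(x,\delta)$, whose values are in error by $O(\delta)$.

This is the setting of Bueno, Larreal, and Mart\'{\i}nez \cite{blm}, with their precision measure $g(y)$ written as $\delta$ and tied to the size of the error. Their Inexact Restoration (IR) method meets its stopping test, or declares Restoration Failure, after $O(\eps_{feas}^{-1}+\eps_{prec}^{-1}+\eps_{opt}^{-2})$ evaluations. This bound counts crude and accurate evaluations alike. However, the reason for varying the precision is the hope, expressed in the conclusions of \cite{blm}, that most of the work can be done cheaply. We determine how far that hope is justified.

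Let an evaluation at $(x,\delta)$ cost $\delta^{-p}$, where $p>0$, and let the cost of an algorithm be the total cost of its evaluations. We call $x\in\Omega$ an \emph{$\eps$-KKT point} if, for some $\lambda\in\R^m$,
\begin{equation}\label{kkt}
\|H(x)\|\le\eps^2\quad\mbox{and}\quad \dist\big(-\nabla F(x)-\nabla H(x)\lambda,\;N_\Omega(x)\big)\le\eps .
\end{equation}
These conditions refer to the true functions. With these tolerances, the count of \cite{blm} charged at precision $\eps^2$ amounts to $\eps^{-2-2p}$. In the other direction, one evaluation with $\delta=O(\eps^2)$ is unavoidable, and it costs about $\eps^{-2p}$.

Let $d$ be the dimension of the feasible set, which is $n-m$ for regular constraints. The table gives the optimal worst-case cost divided by $\eps^{-2p}$, for fixed $n$ and $\eps\to0$. In it, $\nu$ stands for positive numbers that depend on $d$ and $p$.

\medskip
\begin{center}
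\begin{tabular}{l|c|c|c}
 & $p<\frac d4$ & $\frac d4<p<\frac{d-1}2$ & $p>\frac{d-1}2$\\[3pt]\hline
deterministic & at least $\eps^{-\nu}$ & at least $\eps^{-\nu}$ & $\Theta(1)$\\
randomized & at least $\eps^{-\nu}$ & $\Theta(\log\log(1/\eps))$ & $\Theta(1)$
\end{tabular}
\end{center}
\medskip

\noindent
The first column is stated for $d\ge4$, and the others hold for every $d$. Moreover, the ratio is at least of order $\log\log(1/\eps)$ whenever $p\le(d-1)/2$. Hence, in every dimension, \emph{optimization has the price of a bounded number of accurate evaluations exactly when $p>(d-1)/2$}. Besides smoothness, the upper bounds use only an error bound for the constraints. Even this can be dropped if one takes $d=n$ and admits Restoration Failure as an outcome.

As an illustration, take the estimation of Manning coefficients that motivates \cite{blm}. A first-order scheme for a one-dimensional river, with steps $\delta$ in space and time, has $p=2$. Under our assumptions, problems with up to four degrees of freedom then cost a bounded number of accurate simulations. Up to seven, they cost $O(\log\log(1/\eps))$ of them. For a two-dimensional flow, $p=3$, and the limits are six and eleven.

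IR methods originate in \cite{mp}, and they were applied to inexact objective functions in \cite{km,bkm}. Other methods with dynamic accuracy or with several levels \cite{bgmt,cgrv,gst} retain the evaluation bounds of their exact counterparts, in some cases up to a logarithm. Priced accuracy is studied in \cite{vg} and, for linearly convergent iterations, in \cite{wwz}. The closest statement to ours is due to Paing and Jacot \cite{pj}. They price the accuracy of the gradient and prove that, when it is expensive enough, \emph{convex} unconstrained minimization costs as much as one evaluation. They ask what survives without convexity. Our results answer this question in fixed dimension when the accuracy of function values is priced.

With exact evaluations, stationary points in fixed dimension have been studied in \cite{vav,bm,hz,zhts,fixed}. Those bounds are powers of $1/\eps$ for $d\ge2$, and they do not say how many of the evaluations need to be accurate. We borrow several ideas. Our deterministic method is a constrained, variable-precision form of gradient flow trapping \cite{bm,hz,zhts}. Its accumulated penalties follow the proof of the Borwein--Preiss principle \cite{bp}. Sampling before descending is due to Aldous \cite{aldous}. Matching the precision to the size of a cell is customary in multi-fidelity global optimization \cite{fgv}. Hidden valleys underlie the lower bounds of \cite{vav,bm,hz}. To our knowledge, the thresholds, the $\log\log$ law, the recursion of the randomized method, and the constructions that hide a valley from cheap evaluations are new.

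Section~\ref{algorithms} describes the algorithms and Section~\ref{plan} outlines the analysis. The assumptions are listed in Section~\ref{assumptions}. Sections~\ref{basic} and~\ref{well} show that the algorithms are correct, and Section~\ref{upper} bounds their cost. The lower bounds are proved in Section~\ref{lower}. Section~\ref{conclusions} contains conclusions. All lemmas are proved in Appendix~A.

\head{Notation}
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean or the induced norm, and $|\cdot|$ is the maximum norm. Distances to cells and unions of cells are measured with $|\cdot|$. The symbol $\dist$ refers to $\|\cdot\|$.
\item $X=\{x\in\Omega: H(x)=0\}$, $N_\Omega(x)$ is the normal cone, and $a_+=\max\{a,0\}$.
\item $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,d,p,\Omega$, the constant $L$ of Section~\ref{assumptions}, and fixed algorithmic parameters.
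\end{enumerate}

\section{Algorithms}\label{algorithms}

Both methods use parameters $L\ge1$ and $D>d$. Put $\kappa_0=(n+1)L$ and $\kappa=3L^2\kappa_0+2$, and fix an integer $b\ge2$ such that
\begin{equation}\label{defb}
b^{D-d}\ge L(2\kappa+3)^{2n}.
\end{equation}
The final resolution is $\tau=b^{-J}$, the largest power of $1/b$ that does not exceed a sufficiently small constant times $\eps$.

\subsection{Cells, restoration, and local search}

A \emph{cell} of side $r=b^{-k}$ is a closed cube of the uniform grid of $[0,1]^n$ with that step. Its \emph{children} are the $b^n$ cells of side $r/b$ that it contains. Cells of equal side are \emph{neighbors} if they intersect.

A cell $S$ of side $r$ is tested as follows. If $S\cap\Omega=\emptyset$, it is rejected. Otherwise we evaluate at $(x_S,r^2)$, where $x_S\in S\cap\Omega$ is chosen by a fixed rule. With $\tilde f$ and $\tilde h$ the linearizations of $f(\cdot,r^2)$ and $h(\cdot,r^2)$ at $x_S$, we solve the convex problem
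\begin{equation}\label{cellproblem}
\mbox{Minimize } \tilde f(x)\quad\mbox{subject to}\quad\|\tilde h(x)\|\le\kappa_0r^2,\quad x\in S\cap\Omega .
\end{equation}
If it is infeasible, $S$ is rejected. Otherwise $z_S$ denotes a solution, again chosen by a fixed rule, and $\varphi_S$ the optimal value. A cell is \emph{live} if neither it nor any of its ancestors is rejected. To \emph{examine} a cell is to test it and its ancestors. By a geometric sum, this costs at most $Cr^{-2p}$.

The algorithms update a \emph{state} $(W,P,z,U)$. Here $W$ is a union of cells, $P\ge0$ is an explicit penalty function, $z$ is the current point, and $U$ is a number. The \emph{score} of a live cell of side $r$ is
\[
\Phi(S)=\varphi_S+P(z_S)+\kappa r^2 .
\]
To \emph{offer} a live cell $S\subset W$ is to replace $(z,U)$ by $(z_S,\Phi(S))$ if $\Phi(S)<U$. To \emph{tilt} with slope $\sigma$ is to add to $P$ the function $y\mapsto\sigma(|y-z|-\tau)_+$, for the current $z$.

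\head{Algorithm 2.1 (REST)}

\step1 Set $S=[0,1]^n$. While the side $R$ of $S$ exceeds $\tau$, examine the cells of side $R/b$ at distance at most $\kappa R$ from $S$, and replace $S$ by a live one.

\step2 Return the state $W=[0,1]^n$, $P=0$, $z=z_S$, $U=\Phi(S)$.

\head{Algorithm 2.2 (LOCAL$(\Delta)$)}

\step1 Examine the cells of side $\tau$ in $W$ at distance at most $\tau$ from $z$. If none is live with $\Phi(S)\le U-\tau^2$, go to Step~3.

\step2 Offer such a cell. If $U$ has decreased by at least $\Delta$ during this call, return. Otherwise go to Step~1.

\step3 Let $\tilde f,\tilde h$ be the linearizations of $f(\cdot,\tau^2),h(\cdot,\tau^2)$ at $z$. Stop the whole computation and output the solution $x^*$ of
\begin{equation}\label{last}
\mbox{Minimize }\tilde f(x)+(L^2+1)\|\tilde h(x)\|+\tfrac12\|x-z\|^2\quad\mbox{subject to } x\in\Omega .
\end{equation}

\subsection{The deterministic method}

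Given $\theta\in(0,1/2)$, fix $j_0\ge1$ with $\sum_{j\ge j_0}5\kappa b^{(2\theta-1)j}\le1$. A \emph{slab} is a set $\{x\in[0,1]^n:x_i\in I\}$, where $I$ is a grid interval. The cells of a slab are the cells contained in it whose side equals its thickness.

\head{Algorithm 2.3 (WALLS)}

Run REST. For $j=J,J-1,\dots,j_0$, execute Steps 1--3 with $R=b^j\tau$ and $r=b^{\lfloor\theta j\rfloor}\tau$. Then run LOCAL$(\infty)$.

\step1 Do the following for each slab of thickness $R$ that meets $W$. Let $\mathcal S$ be the set of its live cells that meet $W$. Examine their children and split the slab into $b$ slabs. Keep one that contains the fewest of the live children, and let those children be the new $\mathcal S$. Repeat until the thickness is $r$. Call the resulting slab a \emph{wall}, and offer the cells of $\mathcal S$ that lie in $W$.

\step2 Tilt with slope $5\kappa r^2/R$.

\step3 For each coordinate $i$, consider the walls just built in that coordinate. Let $z_i^+$ be their least left endpoint that is at least $z_i+R$, or $1$ if there is none. Let $z_i^-$ be their greatest right endpoint that is at most $z_i-R$, or $0$ if there is none. Replace $W$ by $W\cap\prod_i[z_i^-,z_i^+]$.

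\subsection{The randomized method}

Given $\eta>0$, put $k_0=0$, $k_{j+1}=\lfloor(1+\eta)k_j\rfloor+1$, and
\[
r_j=b^{k_j}\tau,\qquad \Delta_j=3\kappa r_{j+1}^2,\qquad\sigma_j=2^{-j}\tau,\qquad R_j=\tau+2\Delta_j/\sigma_j .
\]
Let $j_*$ be the least $j$ with $R_j\ge1$. For small $\tau$ we have $j_*\ge1$. Let $\bar R_j$ be the least cell side not smaller than $\min\{R_j,1\}$, and put $N_j=4^n(\bar R_j/r_j)^D$. The method runs REST and then FLOOD$(j_*)$.

\head{Algorithm 2.4 (FLOOD$(j)$)}

If $j=0$, run LOCAL$(\Delta_0)$ and return. Otherwise proceed as follows.

\step1 Save the state as $(W^0,P^0,z^0,U^0)$ and tilt with slope $\sigma_j$. Let $\mathcal C$ denote the set of live cells $S\subset W$ of side $r_j$ with $|z_S-z^0|\le R_j$. This set is not computed.

\step2 Make $\lceil\sqrt{N_j}\,\rceil$ independent draws. A draw starts at a uniformly chosen cell of side $\bar R_j$ at distance at most $\bar R_j$ from $z^0$. It moves to a uniformly chosen live child until the side is $r_j$, and it is abandoned if there is no live child. Offer the drawn cells that belong to $\mathcal C$.

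\step3 Call FLOOD$(j-1)$.

\step4 Say that a live cell $S\subset W$ of side $r_j$ is \emph{low} if $\Phi(S)\le U+2\kappa r_j^2$. Start from the low cells at distance at most $\tau$ from $z$, and collect by breadth-first search the low cells that can be reached through low neighbors. As soon as a low cell $S\notin\mathcal C$ is met, restore the saved state, offer $S$, and return.

\step5 Replace $W$ by the union of the collected cells, offer all of them, and call FLOOD$(j-1)$.

\head{Remark.} We will see that the call at Step~5 never returns. This is what prevents the number of calls from doubling at each level.

\section{Plan of the proofs}\label{plan}

The upper bounds are Theorems~\ref{thwalls} and~\ref{thflood}. The lower bounds are Theorems~\ref{thloglog}--\ref{thdet}. The following count explains the thresholds. An evaluation with $\delta=k\eps^2$ costs $k^{-p}$ accurate evaluations and describes the problem on a cell of side $\sqrt\delta$. A slope $\eps$ becomes visible at this precision over a distance $\delta/\eps$. A feasible region of that diameter has about $k^{d/2}$ cells.

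\begin{enumerate}
\item Both methods keep a feasible point that is better than all the feasible points just outside $W$. We prove this in Sections~\ref{basic} and~\ref{well}.
\item WALLS pays for about $k^{(d-1)/2}$ cells at each level. These costs are summable when $p>(d-1)/2$.
\item FLOOD samples about $k^{d/4}$ cells. One call to the next finer level takes it below all the samples. It is then in a sublevel set of about $k^{d/4}$ cells, which can be explored cheaply. Only $\log\log(1/\eps)$ levels are needed.
\item In the lower bounds, a valley leaves the bottom of a cone in an unknown direction. Locating it costs a fixed fraction of an accurate evaluation. If $p\le(d-1)/2$, we can nest $\log\log(1/\eps)$ such valleys. If $p<d/4$, or if $p<(d-1)/2$ and the algorithm is deterministic, we can put polynomially many in a row.
\end{enumerate}

\section{General Assumptions}\label{assumptions}

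Unless otherwise stated, the following conditions hold with a constant $L\ge1$ and an integer $1\le d\le n$.

\head{Assumption G1.} Smoothness: The first derivatives of $F$, $H$, $f(\cdot,\delta)$, and $h(\cdot,\delta)$ exist on $\Omega$, have norm at most $L$, and are $L$-Lipschitz.

\head{Assumption G2.} Precision: $|f(x,\delta)-F(x)|\le L\delta$ and $\|h(x,\delta)-H(x)\|\le L\delta$ for all $x\in\Omega$ and $\delta\in(0,1]$.

\head{Assumption G3.} Error bound: $X\neq\emptyset$ and $\dist(x,X)\le L\|H(x)\|$ for all $x\in\Omega$.

\head{Assumption G4.} Degrees of freedom: For $0<r\le R\le1$, the part of $X$ in any cube of side $R$ can be covered by at most $L(R/r)^d$ cubes of side $r$. All cubes are parallel to the axes.

\medskip
By compactness, the inequality in G3 only has to be checked near $X$. It holds under the Mangasarian--Fromovitz condition \cite{rob}. It also allows redundant constraints, infeasible approximate problems, and infeasible stationary points of $\|H\|$. Assumption G4 always holds with $d=n$. By the implicit function theorem, it holds with $d=n-k$ and some $L$ if $\nabla H$ has rank at least $k$ on $X$.

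\section{Theoretical Results Concerning Cells and Restoration}\label{basic}

We say that $r$ is a \emph{working side} if $r\ge\tau$ and $\kappa r^2\le\tau/4$. A penalty is \emph{admissible} if it is $\tau$-Lipschitz for $|\cdot|$. The first lemma relates the test of a cell to the true problem.

\begin{lemma}\label{lemcell}
Every cell that meets $X$ is live, and every cell has at most $b^D$ live children. For each live cell $S$ of side $r$ there is $\hat z_S\in X$ with $\|\hat z_S-z_S\|\le\kappa r^2$. If $r$ is a working side and $P$ is admissible, then
\begin{equation}\label{score}
(F+P)(\hat z_S)\le\Phi(S)\quad\mbox{and}\quad F+P\ge\Phi(S)-2\kappa r^2\ \mbox{ on } S\cap X .
\end{equation}
\end{lemma}

A state is \emph{valid} if $P$ is admissible and the following two conditions hold.
\begin{itemize}
\item[(V1)] There is $\hat z\in X\cap W$ with $\|\hat z-z\|\le\tau/4$ and $(F+P)(\hat z)\le U$.
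\item[(V2)] $(F+P)(y)>U$ for all $y\in X\setminus W$ at distance less than $\tau$ from $W$.
\end{itemize}
The elementary operations respect these conditions.

\begin{lemma}\label{lemvalid}
REST returns a valid state and costs at most $C\tau^{-2p}$. Offering a live cell $S\subset W$ of working side preserves validity. So does a tilt that leaves $P$ admissible.
\end{lemma}

The next lemma shows that the only way of stopping gives a correct answer.

\begin{lemma}\label{lemfinish}
Suppose that LOCAL reaches Step~3 with a valid state, $W$ being a union of cells of side $\tau$. Then $x^*$ is a $C\tau$-KKT point with the multiplier $\lambda$ of \eqref{last}, and $\|\lambda\|\le L^2+1$. Moreover, for every $\delta$, the derivatives of $f(\cdot,\delta)-F$ and $h(\cdot,\delta)-H$ have norm at most $C\sqrt\delta$.
\end{lemma}

\section{WALLS and FLOOD are well defined}\label{well}

We first show that WALLS shrinks its region without losing validity.

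\begin{lemma}\label{lemwalls}
After each iteration of WALLS the state is valid, and $W$ is a box of side at most $6R$ that is a union of cells of side $r$.
\end{lemma}

A call to FLOOD either solves the problem or obtains a prescribed decrease.

\begin{lemma}\label{lemflood}
The randomized method maintains a valid state. Every call to FLOOD$(j)$ either stops at Step~3 of LOCAL, or returns with $W$ and $P$ unchanged and $U$ reduced by at least $\Delta_j$. Calls made at Step~5 do not return, and neither does the call to FLOOD$(j_*)$.
\end{lemma}

The purpose of the random draws is to keep Step~4 short.

\begin{lemma}\label{lemsample}
Let $j\ge1$. Conditionally on everything that precedes a call to FLOOD$(j)$, its expected cost, without the calls it makes, is at most $C\sqrt{N_j}\,r_j^{-2p}$.
\end{lemma}

\section{Complexity}\label{upper}

From now on $0<\eps\le1/10$.

\begin{theorem}\label{thwalls}
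Let $p>(d-1)/2$. Choose $D>d$ and $\theta\in(0,1/2)$ with $(1-\theta)(D-1)<2p\theta$. Then WALLS finds an $\eps$-KKT point at cost $O(\eps^{-2p})$.
\end{theorem}

\begin{proof}
At the start of iteration $j$ the box $W$ has side at most $6bR$. So it meets $O(1)$ slabs of thickness $R$ and $O(1)$ cells of side $R$. By Lemma~\ref{lemcell}, each refinement in Step~1 multiplies the size of $\mathcal S$ by at most $b^{D-1}$. The iteration therefore costs at most
\[
C(R/r)^{D-1}r^{-2p}\le C\tau^{-2p}\,b^{\,j[(1-\theta)(D-1)-2p\theta]} .
\]
The sum over $j$ is $O(\tau^{-2p})$. The last box contains $O(1)$ cells of side $\tau$, and each repetition of LOCAL offers a different one. Thus LOCAL stops at cost $O(\tau^{-2p})$. Lemmas~\ref{lemvalid} and~\ref{lemfinish} complete the proof.
\end{proof}

\begin{theorem}\label{thflood}
The randomized method always outputs an $\eps$-KKT point. If $p>d/4$ and $D,\eta$ satisfy $(1+2\eta)D<4p$, its expected cost is $O(\eps^{-2p}\log\log(1/\eps))$. If $p\le d/4$ and $\nu>0$, suitable $D$ and $\eta$ give expected cost $O(\eps^{-p-d/4-\nu})$.
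\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lemflood} and~\ref{lemfinish}. A call that reaches Step~5 is still active when the computation stops. So at most one call at each level makes two calls, and the others make one. Hence there are at most $j_*+1$ calls at each level.

Since $R_{j_*-1}<1$, we have $r_{j_*}^2\le\tau$, that is, $b^{k_{j_*}}\le\tau^{-1/2}$. Also $k_j\ge(1+\eta)^{j-1}$ for $j\ge1$. Therefore $j_*=O(\log\log(1/\tau))$. A call at level $0$ makes at most $3\kappa b^2+1$ repetitions. For $j\ge1$,
\[
\bar R_j/r_j\le C2^jb^{2k_{j+1}-k_j}\le C2^jb^{(1+2\eta)k_j}.
\]
By Lemma~\ref{lemsample}, the expected cost is at most
\[
C(j_*+1)\,\tau^{-2p}\sum_{j=0}^{j_*}2^{jD/2}\,b^{\,k_j[(1+2\eta)D/2-2p]} .
\]
If $(1+2\eta)D<4p$, the sum is bounded, because $k_j$ grows geometrically. Otherwise it is at most $\tau^{p-(1+2\eta)D/4}$ times a power of $\log(1/\tau)$.
\end{proof}

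In \cite{blm} it is stressed that numerical error bounds are often unavailable. Our methods need the order of the error, but they can do without its constant.

\begin{cor}
If $L$ is unknown, a $C\eps$-KKT point can be found with costs of the same orders as in Theorems~\ref{thwalls} and~\ref{thflood}.
\end{cor}

\begin{proof}
Run one copy of the method for each guess $L'=1,2,\dots$, and drop a copy that meets an impossible instruction. Accept the output $(x^*,\lambda)$ of a copy if it satisfies \eqref{kkt} with $f(\cdot,\tau^2),h(\cdot,\tau^2)$ in place of $F,H$. By Lemma~\ref{lemfinish}, the ratio $\tau/\eps\le1$ can be chosen in terms of $L'$ so that a copy with $L'\ge L$ outputs an $\eps$-KKT point and is accepted. An accepted copy with $L'<L$ has $\|\lambda\|\le L^2+1$. By G2 and the last statement of that lemma, its output is a $C\eps$-KKT point.

Always perform the pending evaluation that minimizes $2^{L'}$ times the resulting cost of its copy. If the copy $\lceil L\rceil$ needs cost $B$, the copy $L'$ spends at most $2^{\lceil L\rceil-L'}B$. The total is at most $2^{\lceil L\rceil}B$.
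\end{proof}

With no assumption on the feasible set, we obtain an alternative of the same kind as in \cite{blm}.

\begin{cor}
Assume only G1 and G2, put $d=n$, and fix $r_{feas}\in(0,1)$. With costs of the same orders as in Theorems~\ref{thwalls} and~\ref{thflood}, one can find either an $\eps$-KKT point or a point $x\in\Omega$ with $\|H(x)\|>\eps^2$ and
\[
\dist\big(-\nabla H(x)H(x),N_\Omega(x)\big)\le r_{feas}\|H(x)\| .
\]
\end{cor}

\begin{proof}
Put $\mu=2(L+1)/r_{feas}$. Replace \eqref{cellproblem} by the minimization of $\tilde f+\mu\|\tilde h\|$ on $S\cap\Omega$, and replace $L^2+1$ by $\mu$ in \eqref{last}. Lemma~\ref{lemcell} then holds with $\Omega$ for $X$, $F+\mu\|H\|$ for $F$, $\hat z_S=z_S$, and $\kappa=(1+\mu)\kappa_0+2$. Validity and the cost bounds depend only on that lemma.

The proof of Lemma~\ref{lemfinish}, with $\Psi=\tilde f+\mu\|\tilde h\|$, gives $\|x^*-z\|\le C\tau$ and $\|H(x^*)-\tilde h(x^*)\|\le C\tau^2$. It also gives a dual residual at most $C\tau$, where $\lambda/\mu$ is a subgradient of $\|\cdot\|$ at $\tilde h(x^*)$. If $\|H(x^*)\|\le\eps^2$, we are done. Otherwise, for small $\tau/\eps$, the vector $\lambda/\mu$ is within $C\tau^2/\eps^2$ of $H(x^*)/\|H(x^*)\|$. Dividing the residual by $\mu$ gives the stated inequality with factor $(L+C\tau)/\mu+C\tau^2/\eps^2\le r_{feas}$.
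\end{proof}

\section{Lower Bounds}\label{lower}

In this section $\Omega=[0,1]^n$ and $H(x)=h(x,\delta)=(x_{d+1},\dots,x_n)$, with no constraint if $d=n$. The objective depends only on the first $d$ variables, and we omit the others. An algorithm is any measurable rule that chooses the next evaluation, or the output, from a random seed and the previous answers. It is \emph{successful} if it outputs an $\eps$-KKT point with probability at least $2/3$ on every such problem that satisfies G1--G4 with $L=2^d$. Its worst-case cost is the supremum of its expected cost on these problems. Throughout, $\eps$ is sufficiently small and $K$ is sufficiently large.

\subsection{Tools}

Let $d\ge2$ and write $x=(t,u)\in\R\times\R^{d-1}$. Let $\beta$ be the convolution of $|\cdot|$ with a smooth even probability density supported in $[-1,1]^d$. It is convex, its Hessian is bounded, and $|x|\le\beta(x)\le|x|+1$. We have
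\begin{equation}\label{beta}
\|\nabla\beta\|_1\le1,\qquad\nabla\beta(x)^Tx\ge|x|-1,\qquad\beta(t,u)=|t|\ \mbox{ if }|t|\ge|u|+2 .
\end{equation}
A \emph{flat point} of a function is a point where its gradient has $1$-norm less than $1/8$. The flat points of $\beta$ satisfy $|x|<2$.

A \emph{$K$-instance} consists of smooth functions $F$ and $f_\delta$, $\delta>0$, on $\R^d$. Their Hessians are bounded by $C$, they equal $\beta$ for $|x|\ge3K-1$, and $|f_\delta-F|\le C\delta$. A query $(x,\delta)$ returns $f_\delta(x)$ and $\nabla f_\delta(x)$ and costs $\delta^{-p}$. The first lemma is a change of units.

\begin{lemma}\label{lemscale}
For a suitable $c$, let $K=c/\eps$. A successful algorithm with worst-case cost $B$ yields an algorithm that finds a flat point of $F$ on every $K$-instance, with probability at least $2/3$ and expected cost at most $K^{-2p}B$. If the first algorithm is deterministic, so is the second.
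\end{lemma}

The second lemma applies to instances that are revealed in $M$ stages.

\begin{lemma}\label{leminfo}
Let $\omega_0,\dots,\omega_{M-1}$ be independent, and let the smooth functions $f^i_\delta$, $0\le i\le M$, depend only on $\omega_{<i}$. Put $V_i(\delta)=\supp(f_\delta^{i+1}-f_\delta^i)$. Suppose that $(F,f^M_\delta)$ is a random $K$-instance and that all flat points of $F$ lie in $V_{M-1}(1)$. Suppose also that, for some $C_1\ge1$ and all $x,\delta,i$,
\begin{align}
\Pr\big[x\in V_i(\delta)\mid\omega_{<i}\big]&\le C_1\delta^{-p},\label{hit}\\
\Pr\big[x\in\textstyle\bigcup_{j>i}V_j(\delta)\mid\omega_{<i}\big]&\le M^{-2}\delta^{-p}.\label{skip}
\end{align}
Then finding a flat point with probability at least $2/3$ has expected cost at least $M/(80C_1)-1/2$.
\end{lemma}

We now describe one stage. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $-2\le\chi'<0$ on $(1,2)$. We let it vanish like $e^{-1/(2-t)}$ at $2$, so that $|\chi'|+|\chi''|\le C_\alpha\chi^{1-\alpha}$ for every $\alpha\in(0,1)$. Let $A$ and $w_0$ be large constants. A \emph{channel} is given by numbers $w,s,T,\ell$ and smooth functions $\gamma,a:\R\to\R^{d-1}$ such that:
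\begin{itemize}
\item[(C1)] $w\ge w_0$, \ $w_0w\le s\le T/2$, \ and $10w\le\ell\le T\le w^2$;
\item[(C2)] $|\gamma'|\le1/100$, $|\gamma''|\le1/w$, and $\gamma$ is linear on $(-\infty,100]$ and affine on $[T-10w,T+10w]$;
\item[(C3)] $a=0$ on $(-\infty,T+10w]$, \ $0\le a_j'\le1/4$, \ and $|a''|\le C/w$.
\end{itemize}
Its width $\rho$ and its cutoff $Q$, which is zero for $t\le-40$, are
\begin{align*}
\rho(t)&=\chi\Big(\frac{t-s}{20w}\Big)\sqrt{t+400}+\Big[1-\chi\Big(\frac{t-s}{20w}\Big)\Big]w,\\
Q(t,u)&=\chi\Big(\frac{-t}{20}\Big)\,\chi\Big(\frac{t-T-\ell}{w}\Big)\prod_{j=1}^{d-1}\chi\Big(\frac{|u_j-\gamma_j(t)|-a_j(t)}{\rho(t)}\Big).
\end{align*}
Put
\[
x^+=(T,\gamma(T)),\qquad\beta^+=\beta(\cdot-x^+)-T-A,\qquad E=(\beta-\beta^+)Q .
\]
Thus $\beta-E$ replaces $\beta$, inside the channel, by a lower cone with apex $x^+$. At precision $\delta$ we will erase the shallow part $\vartheta_\delta E$, where
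\[
\vartheta_\delta(t)=\begin{cases}0,&\delta<1,\\ \chi(t/\delta),&1\le\delta\le s/2,\\ \chi\big((t-s)/(40w)\big),&\delta>s/2.\end{cases}
\]
The third lemma says that a channel moves the flat points from the origin to $x^+$, and that the erasure is harmless.

\begin{lemma}\label{lemchannel}
If $A$ and $w_0$ are large enough, every channel has the following properties.
\begin{itemize}
\item[(a)] $E$ is smooth, $0\le E\le CT$, and $\|\nabla^2E\|\le C$. We have $Q=1$ where $|x|\le10$ or $|x-x^+|\le w/2$. On $\supp Q$, $\beta-\beta^+\ge A$, and $t\ge100$ implies $t>|u|+2$. For $t\ge T+10w$, $E=(2T+A)Q$.
\item[(b)] All flat points of $\beta-E$ satisfy $|x-x^+|<2$.
\item[(c)] $0\le\vartheta_\delta E\le C\delta$ and $\|\nabla^2(\vartheta_\delta E)\|\le C$. For $\delta\ge1$, the points of $\supp((1-\vartheta_\delta)E)$ with $t\le s$ satisfy
\begin{equation}\label{thin}
t\ge\delta\quad\mbox{and}\quad|u-\gamma(t)|\le2\sqrt{t+400}.
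\end{equation}
\end{itemize}
\end{lemma}

Given channels numbered $0,\dots,M-1$, put $x^0=0$, and let $x^{i+1}-x^i$ be the point $x^+$ of channel $i$. Let $Q_i,E_i,\vartheta_{i,\delta}$ be the functions of channel $i$ translated to $x^i$. When we discuss stage $i$, the letters $(t,u)$ denote the coordinates of $x-x^i$, and the \emph{cone of $x^i$} is $\{t\ge|u|+2\}$. Put
\[
A_i=\sum_{k<i}(2T_k+A),\qquad G_i=\beta(\cdot-x^i)-\sum_{k<i}(T_k+A).
\]
Then
\begin{equation}\label{chain}
E_i=(G_i-G_{i+1})Q_i,\qquad\mbox{and}\qquad G_i=\beta-A_i\ \mbox{ on the cone of }x^i .
\end{equation}
By Lemma~\ref{lemchannel}(b), the flat points of $G_i-E_i$ satisfy $|x-x^{i+1}|<2$.

\subsection{The threshold $(d-1)/2$}

\begin{theorem}\label{thloglog}
For all $d\ge1$ and $p>0$, every successful algorithm has worst-case cost at least $c\eps^{-2p}$. If $p\le(d-1)/2$, this cost is at least $c\eps^{-2p}\log\log(1/\eps)$.
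\end{theorem}

\begin{proof}
For the first claim, take $F(x)=100\eps^2\sin(x_1/(10\eps)+\phi)$ with $\phi$ uniform in $[0,2\pi]$. Let $f(\cdot,\delta)=0$ for $\delta\ge100\eps^2$, and $f(\cdot,\delta)=F$ otherwise. The output produced by identically zero answers is independent of $\phi$. At a given point, the first components of all normal vectors have the same sign. So that output satisfies \eqref{kkt} with probability at most $\Pr[\cos\phi\ge-1/10]<0.54$. Hence an evaluation with $\delta<100\eps^2$ is made with probability at least $1/10$.

For the second claim, put $T_0=K$ and $T_{i+1}=\sqrt{T_i}/4$. Let $M$ be the last index with $T_M\ge\log K$. Then $M=\Theta(\log\log K)$. Channel $i$ has
\[
T=T_i,\quad w=\sqrt{T_i},\quad s=T_i/2,\quad\ell=10w,\quad a=0,\quad\gamma(t)=t\omega_i,
\]
where $\omega_i$ is uniform in $[-1/100,1/100]^{d-1}$. Define
\[
F=\beta-\sum_{k<M}E_k,\qquad f_\delta^i=\beta-\sum_{k<i,\ T_k\ge\delta}(1-\vartheta_{k,\delta})E_k .
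\]

Let $B_i=\{|x-x^i|\le2T_i\}$. The support of $E_i$ lies in the interior of $B_i$. On $B_{i+1}$ we have $Q_i=1$ and $\vartheta_{i,\delta}=0$. The sums therefore telescope by \eqref{chain}. Near any point, $F$ equals $G_k-E_k$ for a single $k$, and $f_\delta^M$ equals $\beta$ or $G_k-(1-\vartheta_{k,\delta})E_k$ for a single $k$. So the Hessians are bounded. By induction on the stages, the flat points of $F$ satisfy $|x-x^M|<2$, and thus lie in $V_{M-1}(1)$. The functions $\vartheta_{k,\delta}E_k$ have disjoint supports, and $\sum_{T_k<\delta}E_k\le C\delta$. We have a $K$-instance.

Inequality \eqref{hit} is trivial if $\delta<1$ or $\delta>T_i$. In the remaining case, $x\in V_i(\delta)$ implies $t\ge\delta/2$ and $|u-t\omega_i|\le C\sqrt t$. This has probability at most $Ct^{-(d-1)/2}\le C\delta^{-p}$.

The set in \eqref{skip} is empty if $\delta>T_{i+1}$, and it always lies in $B_{i+1}$. For $\delta\le T_{i+1}$,
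\[
\Pr[x\in B_{i+1}\mid\omega_{<i}]\le C\Big(\frac{T_{i+1}}{T_i}\Big)^{d-1}\le CT_{i+1}^{-(d-1)}\le\frac{C\delta^{-p}}{\sqrt{\log K}} .
\]
So \eqref{skip} holds for large $K$. Lemmas~\ref{leminfo} and~\ref{lemscale} give the result.
\end{proof}

\subsection{The threshold $d/4$}

To obtain polynomially many stages, all of them must have the same size. We let each channel end in a wide and thin lake. The next channel starts on the floor of this lake and leaves it at a random place. The lake must be small enough to be hard to hit, and large enough for the exit to be hard to find. These two requirements meet at $p=d/4$.

\begin{theorem}\label{thlakes}
If $d\ge4$ and $p<d/4$, there is $\nu>0$ such that every successful algorithm has worst-case cost at least $c\eps^{-2p-\nu}$.
\end{theorem}

\begin{proof}
\emph{Construction.} Choose $0<\nu<1/6$ with $(d+3)\nu<d/4-p$. Put
\[
M=\lfloor K^\nu\rfloor,\qquad\Lambda=K/M,\qquad w=\sqrt K,\qquad\ell=wK^{d/(4d-4)} .
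\]
Then $\ell/w$ and $\Lambda/\ell$ tend to infinity. Write $u=(\bar u,y)\in\R^{d-2}\times\R$. Let $\omega_i=(T,s,\xi,\zeta)$ be uniform in
\[
[\Lambda,2\Lambda]\times[\ell/4,\ell/2]\times[-1/100,1/100]^{d-2}\times[1/200,1/100].
\]
Channel $i$ is defined by $\gamma(0)=0$ and
\begin{gather*}
\gamma'(t)=\chi\Big(\frac{4t}\Lambda\Big)\Big(\xi,\ \zeta\Big[1-\chi\Big(\frac{t-s}{100w}\Big)\Big]\Big),\\
a_j(T+t)=\frac14\int_0^t\Big[1-\chi\Big(\frac{t'}{10w}\Big)\Big]dt'\quad(j\le d-2),\\
a_{d-1}(T+t)=4w\Big[1-\chi\Big(\frac t{40w}\Big)\Big].
\end{gather*}
Conditions (C1)--(C3) hold, $\gamma$ is constant for $t\ge\Lambda/2$, and $A_i\le5w^2$. We surround the channel by the wider cutoff
\[
\bar Q_i=\chi\Big(\frac{t-T-\ell}{2w}\Big)\prod_{j=1}^{d-1}\chi\Big(\frac{|u_j-\gamma_j(t)|-a_j(t)}{2w}\Big).
\]
On $\supp Q_i$ it equals $1$, and hence its gradient vanishes there. Starting from $Z_0=0$, define
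\[
\bar E_i=\begin{cases}(A_i-Z_i)\bar Q_i,&t\ge s,\\0,&t<s,\end{cases}\qquad Z_{i+1}=E_i+\bar E_i,\qquad F^i=\beta-\sum_{k\le i}Z_k .
\]
Let $F=F^M$. Let $f_\delta^i=F^i+\sum_{k<i}\vartheta_{k,\delta}E_k$ for $\delta\le K$, and $f_\delta^i=\beta$ for $\delta>K$.

\smallskip
\emph{Smoothness.} In the coordinates of stage $i$, $Z_{i+1}$ is supported in $-40\le t\le T+\ell+4w$. Hence at most two of the $Z_k$ are nonzero at any point. For $t\ge-w$ we have $F^i=\beta-Z_i$, and $Z_i=0$ for $t\ge2\ell$. For $i\ge1$ and $t\ge-w$,
\begin{equation}\label{lake}
Z_i=A_{i-1}\bar Q_{i-1}+(G_{i-1}-G_i)Q_{i-1}.
\end{equation}
When $t\ge10w$, the last term equals $(A_i-A_{i-1})Q_{i-1}$, so $0\le Z_i\le A_i$. Both cutoffs in \eqref{lake} equal $1$ on the \emph{floor}, which is the set
\[
-w\le t\le\ell,\qquad|\bar u|\le w+\tfrac14(t-20w)_+,\qquad |y|\le\begin{cases}w,&t<80w,\\5w,&t\ge80w.\end{cases}
\]
By \eqref{chain}, $F^i=G_i$ on the floor.

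For $s\le t\le s+100w$, the support of $\bar Q_i$ has $|\bar u|\le t/100+4w$ and $|y|\le4w$. It lies in the floor, so $\bar E_i=0$ for these $t$, and $\bar E_i$ is smooth. (Also $\bar E_0=0$.) For $t\ge s$ and $k\le2$, the derivatives of order $k$ of $A_i-Z_i$ and of $\bar Q_i$ are $O(w^{2-k})$ and $O(w^{-k})$, respectively. Thus $\|\nabla^2\bar E_i\|\le C$. The functions $\vartheta_{k,\delta}E_k$ have disjoint supports, and $|F-\beta|\le CK$. We have a $K$-instance.

\smallskip
\emph{Flat points.} We show by induction that the flat points of $F^i$ satisfy $|x-x^i|<2$. Consider $F^{i+1}=F^i-\bar E_i-E_i$. Near a point of $\supp\bar Q_i$ with $t\ge s$,
\begin{equation}\label{canyon}
F^i-\bar E_i=G_i+(A_i-Z_i)(1-\bar Q_i).
\end{equation}

Suppose first that $x\in\supp Q_i$. Then $\nabla(F^i-\bar E_i)(x)=\nabla G_i(x)$. For $t\ge s$ this follows from \eqref{canyon}. For $t<s$ it is trivial if $i=0$. If $i\ge1$, then $x$ is interior to the floor, because $|\bar u|\le|t|/100+2\sqrt{t+400}$ and $|y|\le2\sqrt{t+400}$. So Lemma~\ref{lemchannel}(b) applies at $x$.

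Suppose next that $x\in\supp\bar Q_i\setminus\supp Q_i$ and $t\ge s$. It suffices to find $v$ with first component $1$ and $|v|=1$ such that $\partial_v\bar Q_i\le0$ and $\partial_vZ_i\le0$. Indeed, \eqref{canyon} then gives $\partial_vF^{i+1}\ge1$. If $t\ge2\ell$, then $Z_i=0$, and we take the other components of $v$ to be $\gamma_j'+\operatorname{sign}(u_j-\gamma_j)a_j'$. If $t<2\ell$, we take $v=(1,\gamma'(t))$, so that $\partial_v\bar Q_i=0$. Here $|\bar u|\le t/100+4w$ and $y\ge-4w$. By \eqref{lake}, near $x$ the function $Z_i$ is independent of $\bar u$ and nonincreasing in $t$ and in $y$. Since $\gamma'_{d-1}\ge0$, we get $\partial_vZ_i\le0$.

Near every other point, $F^{i+1}=F^i$ and $|x-x^i|>10$. This completes the induction. In particular, the flat points of $F$ lie in $V_{M-1}(1)$.

\smallskip
\emph{Probabilities.} We may assume $\delta\le K$. The part of $V_i(\delta)$ with $t\ge s$ lies in the union of
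\[
Y_i=\{t\ge s,\ |u-\gamma(t)|\le4w\},\quad Y_i'=\{|x-x^{i+1}|\le2\ell,\ |y-\gamma_{d-1}(T)|\le8w\}.
\]
Fix $x$ and $\omega_{<i}$, and put $I(t)=\int_0^t\chi(4t'/\Lambda)\,dt'$.

If $x\in Y_i$, then $I(t)\ge\ell/4$ and $|\bar u-I(t)\xi|\le4w$. Over $\xi$, this has probability at most $C(w/\ell)^{d-2}$. For $t\ge s+200w$ we have $\gamma_{d-1}(t)=\zeta(I(t)-s-c_0w)$, where $c_0=100\int_0^2\chi$. So, for each $\zeta$, the conditions $t\ge s$ and $|y-\gamma_{d-1}(t)|\le4w$ confine $s$ to a set of length $O(w)$. Therefore
\[
\Pr[x\in Y_i\mid\omega_{<i}]\le C(w/\ell)^{d-1}=CK^{-d/4}.
\]
Given $s$, the point $x^{i+1}$ is uniform in a box with all sides at least $c\Lambda$. Therefore
\[
\Pr[x\in Y_i'\mid\omega_{<i}]\le C\ell^{d-1}w/\Lambda^d=CM^dK^{-d/4}.
\]
For $\delta\ge1$, by \eqref{thin}, the part of $V_i(\delta)$ with $t\le s$ contains $x$ with probability at most $C\delta^{-(d-2)/2}$. Since $d\ge4$, we have $p<d/4\le(d-2)/2$. These three estimates prove \eqref{hit}.

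For $j\ge1$ and every $\delta$, $V_j(\delta)\subset Y_{j-1}'\cup Y_j\cup Y_j'$. So the probability in \eqref{skip} is at most $CM^{d+1}K^{-d/4}$. For large $K$ this is at most $M^{-2}K^{-p}\le M^{-2}\delta^{-p}$. Lemmas~\ref{leminfo} and~\ref{lemscale} give the result.
\end{proof}

\subsection{Deterministic algorithms}

Against a deterministic algorithm the lake need not be small. We can dig it in every direction that avoids the earlier queries.

\begin{theorem}\label{thdet}
If $p<(d-1)/2$, there is $\nu>0$ such that every successful deterministic algorithm has worst-case cost at least $c\eps^{-2p-\nu}$.
\end{theorem}

\begin{proof}
\emph{Construction.} Put $M=\lfloor K^\nu\rfloor$, $T=K/M$, and $w=K^{1/2+\nu}$, with $\nu>0$ so small that
\begin{equation}\label{small}
MK^p(w/T)^{d-1}\to0 .
\end{equation}
Let $\Xi$ be the set of points of $T^{-1}\mathbb Z^{d-1}$ in $[-1/100,1/100]^{d-1}$. Stage $i$ is specified by a set $\Xi_i\subset\Xi$ and an element $\xi_i\in\Xi_i$. Its channel has $s=T/2$, $\ell=10w$, $a=0$, and $\gamma(t)=t\xi_i$.

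Fix a smooth concave function $g$ on $[0,\infty)$ with $g(0)>0$, $g(2)\le1/4$, and $g=2$ on $[100,\infty)$. For $\xi\in\Xi_i$ and $t\ge w$, put
\[
\psi_{i,\xi}=\chi\Big(\frac{t-T_\xi}{2w}\Big)\prod_{j=1}^{d-1}\chi\Big(\frac{|(u-t\xi)_j|}{w\,g(t/w)}\Big),\qquad\Pi_i=\prod_{\xi\in\Xi_i}(1-\psi_{i,\xi}).
\]
Here $T_\xi=T+10w$ for $\xi=\xi_i$, and $T_\xi=T/2$ otherwise. Put $\Pi_i=1$ for $t<w$. Starting from $F^0=\beta$, define
\[
F^{i+1}=G_i+(F^i-G_i)\Pi_i-E_i .
\]
Let $F=F^M$. Let $f_\delta=F+\sum_k\vartheta_{k,\delta}E_k$ for $\delta\le K$, and $f_\delta=\beta$ otherwise. Stage $i$ changes these functions only in the tubes
\[
\mathcal T_i(\xi)=\{-40\le t\le2T,\ |u-t\xi|\le4w\},\qquad\xi\in\Xi_i,
\]
and only for $t\le T+14w$. So at most two stages act at any point.

\smallskip
\emph{Smoothness and flat points.} The supports of the $\psi_{i,\xi}$ lie inside the cone of $x^i$. On that cone, for $i\ge1$,
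\begin{equation}\label{fan}
F^i-G_i=A_{i-1}(1-\psi_{i-1,\xi_{i-1}})+(A_i-A_{i-1})(1-Q_{i-1}).
\end{equation}
This function vanishes on those supports when $t\le2w$, so $F^{i+1}$ is smooth. Its derivatives of order $k\le2$ are $O(Kw^{-k})$.

Take $\alpha=\nu/d$. The derivatives of order $k=1,2$ of $\psi_{i,\xi}$ are at most $Cw^{-k}\psi_{i,\xi}^{1-\alpha}$. With $\Sigma=\sum_\xi\psi_{i,\xi}$, H\"older's inequality gives $\sum_\xi\psi_{i,\xi}^{1-\alpha}\le K^\nu\Sigma^{1-\alpha}$. A product of all but at most two factors of $\Pi_i$ is at most $e^{2-\Sigma}$. Hence the derivatives of order $k\le2$ of $\Pi_i$ are $O((K^\nu/w)^k)=O(K^{-k/2})$. It follows that we have a $K$-instance.

By the concavity of $g$, each $\psi_{i,\xi}$ is nonincreasing along rays from $x^i$. The function \eqref{fan} is nonnegative and nondecreasing along these rays. So, on the supports of the $\psi_{i,\xi}$ and outside $\supp Q_i$, the derivative of $F^{i+1}$ along $(x-x^i)/|x-x^i|$ is at least $1$. On $\supp Q_i$ we have $\nabla F^{i+1}=\nabla(G_i-E_i)$. Indeed, $F^i=G_i$ near these points when $t\le w$, and $\psi_{i,\xi_i}=1$ at them when $t\ge w$. Elsewhere $F^{i+1}=F^i$. By induction, the flat points of $F$ satisfy $|x-x^M|<2$.

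\smallskip
\emph{The adversary.} Let the algorithm end with a query at its output with $\delta=1$. Queries with $\delta>K$ are answered with $\beta$ and ignored. Fix a small $c_1\in(0,1)$ and put $\Xi_0=\Xi$.

At stage $i$, suppose that $\Xi_i$ contains at least half of $\Xi$. Answer as if $T_\xi=T/2$ for all $\xi\in\Xi_i$ and as if $E_i$ and the later stages were absent. Continue until the algorithm ends, or until it asks a query that takes the cost of the stage above $c_1$. This pending query is the last one of the stage, and it is answered after $\xi_i$ is chosen. A stage has at most $K^p+1$ queries. Given $\xi_i$, let $\Xi_{i+1}$ consist of those $\xi\in\Xi$ for which $\mathcal T_{i+1}(\xi)$ contains no query of stages $0,\dots,i$.

Try $\xi_i$ uniformly in $\Xi$. It belongs to $\Xi_i$ with probability at least $1/2$. An answered query $(x,\delta)$ of this stage has $\delta\ge1$. Completing the stage can alter its answer only if $t\le s$ and \eqref{thin} holds, or if $t\ge s$ and $x\in\mathcal T_i(\xi_i)$. This has probability at most $C\delta^{-(d-1)/2}+C(w/T)^{d-1}$. By \eqref{small}, the sum over these queries is at most $Cc_1+o(1)$. Moreover, for fixed $x$ and $\xi$, the probability that $x\in\mathcal T_{i+1}(\xi)$ is at most $C(w/T)^{d-1}$. By \eqref{small} and Markov's inequality, $\Xi_{i+1}$ contains at least half of $\Xi$ with probability $1-o(1)$.

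Hence some $\xi_i\in\Xi_i$ alters no answer and allows the construction to continue. Later stages avoid all earlier queries, so every answer agrees with the final instance. The flat points lie in each tube $\mathcal T_M(\xi)$, and $\Xi_M\ne\emptyset$. So no query of the $M$ stages is a flat point. A successful algorithm must therefore spend more than $c_1$ in each stage. Lemma~\ref{lemscale} completes the proof.
\end{proof}

\section{Conclusions}\label{conclusions}

Variable precision can do more than improve the constants of a complexity bound. When accuracy is expensive relative to the number of degrees of freedom, a nonconvex constrained problem costs a bounded number of accurate evaluations. The boundary of this regime is $p=(d-1)/2$. With randomization, and for $d\ge4$, the exponent of the optimal cost equals that of a single evaluation exactly when $p\ge d/4$.

The results have two limitations. First, the constants grow at least exponentially with $n$, so the methods show what is attainable and are not proposed as software. Second, G2 controls function values only, and the gradient error may be of order $\sqrt\delta$. If gradients converge faster, our upper bounds remain true, but our lower bounds need not.

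We have not determined the optimal exponent in the polynomial regimes. We also leave open the exact randomized order at $p=d/4$, the exact deterministic order at $p=(d-1)/2$, and the position of the second threshold for $d=2$ and $d=3$.

\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lemcell}}

By G1 and G2, on $S\cap\Omega$ we have $|\tilde f-F|\le\kappa_0r^2$ and $\|\tilde h-H\|\le\kappa_0r^2$. So each $y\in S\cap X$ is feasible for \eqref{cellproblem}, and $F(y)\ge\varphi_S-\kappa_0r^2$. The ancestors of $S$ also contain $y$, so $S$ is live.

If $S$ is live, then $\|H(z_S)\|\le2\kappa_0r^2$. By G3 there is $\hat z_S\in X$ with $\|\hat z_S-z_S\|\le2L\kappa_0r^2$, and then $F(\hat z_S)\le\varphi_S+3L^2\kappa_0r^2$. For a working side and an admissible penalty, both $P(y)$ and $P(\hat z_S)$ differ from $P(z_S)$ by at most $r^2$. This proves \eqref{score}.

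Now take a cell of side $R$ and put $r=R/b$. The points $\hat z_S$ of its live children lie in a cube of side $(1+2\kappa)R$. By G4 they are covered by at most $(2\kappa+2)^nLb^d$ cubes of side $r$. Each of these cubes is within distance $\kappa r$ of at most $(2\kappa+3)^n$ cells of side $r$. By \eqref{defb} there are at most $b^D$ live children. \qed

\subsection{Proof of Lemma~\ref{lemvalid}}

The cell $[0,1]^n$ is live. If $S$ is live, a cell of side $R/b$ that contains $\hat z_S$ is live and is examined by REST. Each level examines $O(1)$ cells, so the total cost is $O(\tau^{-2p})$. The resulting state satisfies (V1) by \eqref{score}, and (V2) is vacuous.

An offer can only decrease $U$, so it preserves (V2). If it changes the state, then $(F+P)(\hat z_S)\le U$, and $\hat z_S$ is within $\tau/4$ of $z_S\in W$. By (V2), $\hat z_S\in W$, which gives (V1). A tilt does not decrease $P$ and does not change $P(\hat z)$. \qed

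\subsection{Proof of Lemma~\ref{lemfinish}}

We begin with the last statement. Let $e$ be $f(\cdot,\delta)-F$, or the scalar product of $h(\cdot,\delta)-H$ with a unit vector. For $x,y\in\Omega$, Taylor's formula between $x$ and $x+\sqrt\delta(y-x)$ gives $|\nabla e(x)^T(y-x)|\le C\sqrt\delta$. Since $\Omega$ contains a ball, $\|\nabla e(x)\|\le C\sqrt\delta$.

Take $\hat z$ from (V1), and let $y\in X$ with $\|y-\hat z\|\le\tau/2$. If $y\notin W$, then $(F+P)(y)>U$. Otherwise $y$ lies in a live cell examined at Step~1, and \eqref{score} gives $(F+P)(y)\ge U-(2\kappa+1)\tau^2$. In both cases $F(y)\ge F(\hat z)-C\tau^2$.

Let $x\in\Omega$ with $\|x-\hat z\|\le\tau/4$, and let $y$ be a nearest point of $X$. Then $\|y-\hat z\|\le\tau/2$. By G1 and G3,
\[
F(x)+L^2\|H(x)\|\ge F(y)\ge F(\hat z)-C\tau^2 .
\]
For these $x$, the convex function $\Psi=\tilde f+L^2\|\tilde h\|$ differs from $F+L^2\|H\|$ by $O(\tau^2)$. By convexity,
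\[
\Psi(x)\ge\Psi(\hat z)-C\tau^2-C\tau\|x-\hat z\|\quad\mbox{for all }x\in\Omega .
\]
Compare $x^*$ with $\hat z$ in \eqref{last}, using $\|\tilde h(\hat z)\|\le C\tau^2$. We obtain
\[
\|\tilde h(x^*)\|+\tfrac12\|x^*-z\|^2\le C\tau^2+C\tau\|x^*-z\| .
\]
So $\|x^*-z\|\le C\tau$ and $\|\tilde h(x^*)\|\le C\tau^2$. Hence $\|H(x^*)\|\le C\tau^2$. The optimality conditions of \eqref{last} give $\lambda$ with $\|\lambda\|\le L^2+1$ and
\[
-\nabla_xf(z,\tau^2)-\nabla_xh(z,\tau^2)\lambda-(x^*-z)\in N_\Omega(x^*).
\]
This vector differs from $-\nabla F(x^*)-\nabla H(x^*)\lambda$ by $O(\tau)$. \qed

\subsection{Proof of Lemma~\ref{lemwalls}}

We have $\tau\le r\le\tau^{1-\theta}$, so $r$ is a working side for small $\tau$. By the choice of $j_0$, the slopes add up to at most $\tau$. Thus Steps~1 and~2 preserve validity. By induction on the refinements, $\mathcal S$ contains all the live cells of the current slab that meet $W$.

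Let $W'$ be the new box. Since $R\ge2\tau$, the box $\prod_i[z_i^-,z_i^+]$ is a neighborhood of $\hat z$ relative to $[0,1]^n$. So (V1) holds and $W'$ has nonempty interior. Its faces lie on the grid of step $r$, because $r$ does not increase during the run. If $W$ has a point with $y_i>z_i+3R$, then some slab of thickness $R$ between $z_i+R$ and $z_i+3R$ meets $W$. That slab contains a wall, so $z_i^+\le z_i+3R$. The other direction is symmetric, and the sides of $W'$ are at most $6R$.

Let $y\in X\setminus W'$ be at distance less than $\tau$ from $W'$. If $y\notin W$, the old condition (V2) applies. Otherwise some coordinate of $y$ lies strictly inside the interval of a wall, and $|y-z|\ge R$. Then $y$ belongs to a cell of that wall contained in $W$, and this cell was offered. Before the tilt, \eqref{score} gives $(F+P)(y)\ge U-2\kappa r^2$. The tilt adds at least $5\kappa r^2(R-\tau)/R>2\kappa r^2$. So (V2) holds for $W'$. \qed

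\subsection{Proof of Lemma~\ref{lemflood}}

For $1\le j\le j_*$, the inequality $R_{j-1}<1$ gives $6\kappa r_j^2<\tau$. So all the sides $r_j$ are working sides. At any time $P$ contains at most one tilt from each level, so it is admissible. At a call of level $j$, $W$ is a union of cells of side $r_j$. We use induction on $j$, the case $j=0$ being clear.

Steps 1--3 preserve validity, and afterwards $U\le U^0$. Suppose that Step~4 meets a low cell $S\notin\mathcal C$. Its score for the penalty $P^0$ is at most
\[
U+2\kappa r_j^2-\sigma_j(R_j-\tau)\le U^0-\Delta_j .
\]
Offering it to the saved state gives the stated outcome. This cannot occur for $j=j_*$, because $R_{j_*}\ge1$.

Otherwise let $W'$ be the union of the collected cells. By \eqref{score}, a cell of side $r_j$ in $W$ that contains $\hat z$ is low. So $\hat z\in W'$. Let $y\in X\setminus W'$ be at distance less than $\tau$ from $W'$. If $y\notin W$, the old condition (V2) applies. If $y\in W$, it lies in a live cell of $W$ that is a neighbor of a collected cell and was not collected. That cell is not low, so $(F+P)(y)>U$ by \eqref{score}. The new state is valid.

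After the offers of Step~5, \eqref{score} gives $F+P\ge U-2\kappa r_j^2$ on $X\cap W'$. If the call at Step~5 returned, (V1) would give a point of $X\cap W'$ with $F+P\le U-3\kappa r_j^2$. This is impossible. \qed

\subsection{Proof of Lemma~\ref{lemsample}}

A draw examines $b^n$ cells at each level, so it costs $O(r_j^{-2p})$. There are at most $4^n$ starting cells, and they include the ancestor of side $\bar R_j$ of every cell of $\mathcal C$. By Lemma~\ref{lemcell}, a draw ends at any given cell of $\mathcal C$ with probability at least $1/N_j$.

Order $\mathcal C$ by nondecreasing score. The $k$th cell can have a smaller score than all the drawn cells of $\mathcal C$ only if none of the first $k$ cells is drawn. So the expected number of such cells is at most
\[
\sum_{k\ge1}e^{-k/\sqrt{N_j}}\le\sqrt{N_j}.
\]
If Step~3 returns, it leaves $P$ unchanged and reduces $U$ by at least $3\kappa r_j^2$. Hence every low cell has a smaller score than all the drawn cells of $\mathcal C$. Step~4 examines $O(1)$ starting cells and at most $3^n$ neighbors of each low cell of $\mathcal C$. \qed

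\subsection{Proof of Lemma~\ref{lemscale}}

Map $[0,1]^d$ affinely onto $[-3K,3K]^d$. Use the objective $F/(C_2K^2)$ and, at precision $\delta$, the approximation $f_{K^2\delta}/(C_2K^2)$. If $C_2$ is large, G1 and G2 hold. Assumptions G3 and G4 hold with $L=2^d$.

At an interior point that is not flat, the dual residual in \eqref{kkt} is at least $c/K$. At a boundary point $x$, every normal vector $v$ has $v^Tx\ge0$. By \eqref{beta}, $(\nabla F(x)+v)^Tx\ge|x|-1$, and the residual is again at least $c/K$. So, if $K\eps$ is a small enough constant, every $\eps$-KKT point corresponds to a flat point. Finally, $(K^2\delta)^{-p}=K^{-2p}\delta^{-p}$. \qed

\subsection{Proof of Lemma~\ref{leminfo}}

Fix the seed, and let the algorithm end with a query at its output with $\delta=1$. We define an auxiliary run that starts in stage $0$. In stage $i$, a query $(x,\delta)$ with $x\notin V_i(\delta)$ is answered with $f^i_\delta$. A query with $x\in V_i(\delta)$ is answered with $f_\delta^{i+1}$ and completes the stage. Call a query of stage $i$ a \emph{jump} if $x\in V_j(\delta)$ for some $j>i$. Up to the first jump, the auxiliary answers are the true ones.

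The history at the start of stage $i$ depends only on $\omega_{<i}$. So does the sequence of queries that the algorithm would make from then on if it were always answered with $f^i_\delta$. The queries of stage $i$ form an initial segment of this sequence.

Put $c_1=1/(20C_1)$ and $B=c_1M/2$. By \eqref{hit} and a union bound, stage $i$ is completed at cost at most $c_1$ with probability at most $1/20$. By Markov's inequality, this happens in at least $M/2$ stages with probability at most $1/10$. By \eqref{skip}, a jump occurs within total cost $B$ with probability at most $M\cdot BM^{-2}\le1/40$.

Outside these two events, no query within total cost $B$ lies in $V_{M-1}(\delta)$. Indeed, such a query would complete the last of the $M$ stages, and more than half of them cost more than $c_1$. So the algorithm finds a flat point at cost at most $B-1$ with probability at most $1/8$. Its cost therefore exceeds $B-1$ with probability at least $2/3-1/8>1/2$. \qed

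\subsection{Proof of Lemma~\ref{lemchannel}}

(a) Put $\bar t=\min\{t_+,T\}$. For $t\ge-40$, the definition of $\rho$ and (C1) give
\[
18\le\rho\le w,\qquad\rho^2\ge\bar t,\qquad0\le\rho'\le1/7,\qquad|\rho''|\le C/\rho .
\]
The statements on $Q=1$ follow. On $\supp Q$ we have $|u-\gamma(t)|\le|a(t)|+2\rho(t)$. Since $\rho(100)<23$ and $\frac1{100}+\frac14+\frac27<1$, this gives $t>|u|+2$ for $t\ge100$. It also gives $|t-T|>|u-\gamma(T)|+2$ for $|t-T|\ge10w$. By \eqref{beta}, near $\supp Q$,
\begin{equation}\label{linear}
\beta=t\ \ (t\ge100),\qquad
\beta^+=\begin{cases}-t-A,&t\le T-10w,\\ t-2T-A,&t\ge T+10w.\end{cases}
\end{equation}
For $|t-T|\le10w$, the function $\beta-\beta^+$ differs from $2T+A$ by at most $21w$. Hence, on $\supp Q$,
\begin{equation}\label{depth}
A+\bar t\le\beta-\beta^+\le C(1+\bar t)\le C\rho^2 .
\end{equation}
Let $q_j=(|u_j-\gamma_j|-a_j)/\rho$. The factor $\chi(q_j)$ is constant near $u_j=\gamma_j$, so $Q$ is smooth. By (C2), (C3), and the bounds on $\rho$, we have $\|\nabla Q\|\le C/\rho$ and $\|\nabla^2Q\|\le C/\rho^2$. With \eqref{depth}, this gives $\|\nabla E\|\le C\rho$ and $\|\nabla^2E\|\le C$.

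\smallskip
(b) Outside $\supp Q$ we have $|x|>10$, and \eqref{beta} applies. On $\supp Q$, for $|v|=1$, we use
\begin{equation}\label{blend}
\partial_v(\beta-E)=(1-Q)\,\partial_v\beta+Q\,\partial_v\beta^+-(\beta-\beta^+)\,\partial_vQ .
\end{equation}
Let $v^*$ have first component $1$. Its component along $u_j$ is $\gamma_j'+\operatorname{sign}(u_j-\gamma_j)(a_j'+q_j\rho')$ if $1<q_j<2$, and $0$ otherwise. Then $|v^*|=1$ and $\partial_{v^*}\chi(q_j)=0$ for all $j$.

\emph{Case $1/4\le Q\le3/4$.} One of the $d+1$ factors of $Q$ lies in $[1/4,(3/4)^{1/(d+1)}]$, where $|\chi'|$ is bounded below. The product of the others is at least $1/4$. If this factor is $\chi(q_j)$, let $v$ be the direction of $u_j$. Otherwise let $v=v^*$. Then $|\partial_vQ|\ge c/\rho$, with $c$ independent of $A$ and $w_0$. For $A\ge400$, \eqref{depth} shows that $(\beta-\beta^+)/\rho$ is at least $\sqrt A$ when $t\le s$, and at least $w_0$ when $t\ge s$. For large $A$ and $w_0$, the last term of \eqref{blend} thus has absolute value at least $2$. The first two terms together have absolute value at most $1$.

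\emph{Case $Q<1/4$.} We find $v$ with $\partial_vQ\le0$ and $\partial_v\beta\ge9/10$. Then \eqref{blend} is at least $\frac34\cdot\frac9{10}-\frac14>\frac18$. For $t\ge100$, take $v=v^*$. For $t<100$, take $v=x/|x|$ and recall that $|x|>10$. In this range $\gamma$ is linear, $a=0$, and $t\rho'\le\rho$. So every factor of $Q$ is nonincreasing along $v$.

\emph{Case $Q>3/4$ and $|x-x^+|\ge2$.} We find $v$ with $\partial_vQ\le0$ and $\partial_v\beta^+\ge1/2$. Then \eqref{blend} is at least $\frac38-\frac14=\frac18$. By \eqref{linear}, we may take $v=-v^*$ for $t\le T-10w$ and $v=v^*$ for $t\ge T+10w$. In between, take $v=(x-x^+)/|x-x^+|$ and use \eqref{beta}. There $\rho=w$, $a=0$, and $\gamma$ is affine, so each $q_j$ is nondecreasing along $v$.

\smallskip
(c) We may assume $\delta\ge1$. The function $\vartheta_\delta$ vanishes for $t\ge4\delta$, so \eqref{depth} gives $\vartheta_\delta E\le C\delta$. If $\delta\le s/2$, it varies only for $\delta\le t\le2\delta$, on the scale $\delta$. There $E\le C\delta$ and $\|\nabla E\|\le C\sqrt\delta$. If $\delta>s/2$, it varies on the scale $w$, while $E\le Cw^2$ and $\|\nabla E\|\le Cw$. In both cases the Hessian of $\vartheta_\delta E$ is bounded. Finally, \eqref{thin} follows from the definitions of $\vartheta_\delta$ and $\rho$. \qed

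\end{document}
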